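\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\Y}{\mathcal Y}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\ud}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Source localization without the dimension condition]
{Limits of Jensen Inequalities and SOS Relaxations for Source Localization
without the Dimension Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

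\begin{abstract}
Guo, Guo and Li showed that the source-localization loss
$\sum_\ell(\|x-v_\ell\|^2-r_\ell^2)^{2d}$ is a Jensen-type polynomial, and so has an
exact sums of squares (SOS) relaxation, when the sensors $v_\ell$ lie in a hyperplane
of $\RR^n$. We study how much of this survives for arbitrary sensors. First, the
relaxation is exact for all data if and only if $n=1$ or $d=1$. In every other case,
no semidefinite representable cone of nonnegative polynomials, of any size, is exact
for all data. Second, the optimal value is always at most $(2d-1)!!$ times the SOS
bound, and we construct instances showing that this is the best constant independent
of $n$. Third, a Jensen map exists for all losses at once if a multiplicative factor is
allowed, and for fixed $n$ the least such factor has order exactly $d^{n/2}$. The same
order is optimal in the resulting approximate theorem of the alternative with
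universal quantifiers.
\end{abstract}

\maketitle

\section{Introduction}

A basic question in polynomial optimization is when the minimum $f^\star$ of a
polynomial $f$ on $\RR^n$ equals its sums of squares (SOS) bound
\[
f^{\sos}:=\sup\{\gamma\in\RR\mid f-\gamma\text{ is SOS}\},
\]
which is the value of a semidefinite program (SDP). Lasserre \cite{Las} explained
equality for SOS-convex polynomials through a Jensen inequality for linear functionals
that are nonnegative on squares. Guo, Guo and Li \cite{GGL} recently carried this
mechanism beyond convexity. They call a set of polynomials a \emph{Jensen class} if
each normalized functional $L$ of this kind has a point $\Phi(L)$ with
$f(\Phi(L))\le L(f)$ for every $f$ in the set. The map $\Phi$ is a \emph{Jensen map}.
It gives exactness, recovery of minimizers, and an SOS theorem of the alternative.

One of their two applications is source localization. Given sensors
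$v_1,\ldots,v_p\in\RR^n$, ranges $r_1,\ldots,r_p>0$ and an integer $d\ge1$, the task
is to minimize the \emph{loss}
\begin{equation}\label{eq:loss}
f(x)=\sum_{\ell=1}^p\bigl(\|x-v_\ell\|^2-r_\ell^2\bigr)^{2d}.
\end{equation}
It is proved in \cite[Section 7.1]{GGL} that $f$ belongs to a Jensen class, and hence
that $f^{\sos}=f^\star$, under the \emph{dimension condition}
\begin{equation}\label{eq:dim}
\dim\operatorname{span}\{v_2-v_1,\ldots,v_p-v_1\}\le n-1.\tag{D}
\end{equation}
Condition \eqref{eq:dim} puts the sensors in a hyperplane. Such sensors cannot tell a
source from its mirror image, and the condition fails for $n+1$ or more sensors in
general position. This leads to the question that we study: \emph{how much of the
exactness theorem, and of the Jensen inequality behind it, holds for arbitrary
sensors?}

Two related problems are well understood. For $d=1$, Beck, Stoica and Li \cite{BSL}
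solved \eqref{eq:loss} globally, without \eqref{eq:dim}, as a generalized trust region
subproblem; see also \cite{LLAO}. For the homogeneous problem of minimizing
$\sum_j(b_j^Ty)^{2d}$ on a sphere, Deshpande, Tulsiani and Vishnoi \cite{DTV} showed
that a convex relaxation in the second moments has worst-case ratio
\[
\kappa_d:=(2d-1)!!=1\cdot3\cdots(2d-1),
\]
and Guruswami, Raghavendra, Saket and Wu \cite{GRSW} showed that a smaller constant
is NP-hard to achieve for $d\ge2$. We know of no earlier result on the exactness or
the quality of the SOS bound for \eqref{eq:loss} when $n,d\ge2$ and \eqref{eq:dim}
fails.

Our contributions are the following. The number of sensors is unrestricted unless
stated otherwise, and sensors are allowed to coincide.
\begin{enumerate}
\item We prove that losses are universal. Every polynomial of degree at most $2d$ in
$x_1,\ldots,x_n,\|x\|^2$ with a positive coefficient of $\|x\|^{4d}$ is a loss, up to
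a positive factor and an additive constant (Theorem~\ref{th:univ}).

\item We deduce that $f^{\sos}=f^\star$ for all data if and only if $n=1$ or $d=1$.
For $n,d\ge2$, exactness cannot be restored by replacing the SOS cone with any other
semidefinite representable cone of nonnegative polynomials (Theorem~\ref{th:exact}).
For $d\ge2$ and $n\ge4d$, the SOS bound already fails to be exact with $n+1$ sensors
at the vertices of a regular simplex (Example~\ref{ex:simplex}).

\item We show that $f^\star\le\kappa_df^{\sos}$ for all data, with an explicit rounding
(Theorem~\ref{th:random}). No smaller constant works in all dimensions, even with
functionals of any fixed higher degree (Theorem~\ref{th:gap}). For fourth powers, the
supremum of $f^\star/f^{\sos}$ over all dimensions and data is therefore $3$.

\item We show that the least $C$ for which some map $\Phi$ satisfies
$f(\Phi(L))\le C\,L(f)$ for all losses $f$ and all $L$ has order $d^{n/2}$ for fixed
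$n$ (Theorem~\ref{th:map}). This gives a theorem of the alternative with a factor of
optimal order (Corollary~\ref{cor:alt}). It also shows that, in fixed dimension, the
SOS bound determines the least $\ell_{2d}$-norm of the residuals within a factor
$1+O(\log d/d)$.
\end{enumerate}

Section~\ref{sec:pre} fixes notation and lists the results that we quote.
Section~\ref{sec:exact} treats universality and exactness. Section~\ref{sec:jensen}
proves the two approximate Jensen inequalities and the theorem of the alternative.
Section~\ref{sec:gap} constructs instances with a relaxation gap, and
Section~\ref{sec:conc} states what remains open. Two technical lemmas are proved in
the appendices.

\section{Notation and Preliminaries}\label{sec:pre}

The norm $\|\cdot\|$ is Euclidean. The norms $\sqrt{x^TUx}$ with $U\succ0$ allowed in
\cite{GGL} reduce to it by a linear change of variables. For even $m$, let $\Sigma_m$
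be the cone of SOS polynomials in $\RR[x]_m$, and let $\cB_m$ be the set of linear
functionals $L$ on $\RR[x]_m$ with $L(1)=1$ and $L\ge0$ on $\Sigma_m$. The cone
$\Sigma_m$ is closed, and the positive multiples of $\cB_m$ are dense in its dual.
Thus $\phi\in\RR[x]_m$ is SOS if and only if $L(\phi)\ge0$ for all $L\in\cB_m$.
In particular, every loss satisfies
\begin{equation}\label{eq:dual}
f^{\sos}=\inf\{L(f)\mid L\in\cB_{4d}\}.
\end{equation}
Losses are coercive, so $f^\star$ is attained. We write
\[
h_{v,r}(x):=\|x-v\|^2-r^2,\qquad
\cH:=\operatorname{span}\{1,x_1,\ldots,x_n,\|x\|^2\}.
\]

\begin{lemma}\label{lem:basic}
Let $L\in\cB_{4d}$. Then $h\mapsto L(h^{2d})^{1/(2d)}$ is a seminorm on $\cH$, and
for all $h\in\cH$,
\[
L(h)^{2d}\le L(h^2)^d\le L(h^{2d}),\qquad
L(h^{2d-1})^2\le L(h^{2d})\,L(h^{2d-2}).
\]
\end{lemma}

\begin{proof}
The form $h\mapsto L(h^{2d})$ is nonnegative. It is convex, because its second
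derivative in the direction $g$ is $2d(2d-1)L(h^{2d-2}g^2)\ge0$. Its $2d$-th root is
thus the gauge of a symmetric convex set. The first and last inequalities are
Cauchy--Schwarz for $L$. For the remaining one, put $a=L(h^2)$. The univariate
polynomial $t^{2d}-a^d-da^{d-1}(t^2-a)$ is nonnegative, hence SOS. Substitute $t=h$
and apply $L$.
\end{proof}

A \emph{spectrahedral shadow}, or semidefinite representable set, is a linear image of
the solution set of a linear matrix inequality. The cone $\Sigma_m$ is one. This
property is preserved by affine sections, sums, closures and passage to dual cones
\cite{BPT,Sch}. We quote two obstructions to it, and one construction of functionals.

\begin{theorem}\label{th:quoted}
\begin{enumerate}[\upshape(i)]
\item {\upshape\cite[Corollary 4.25]{Sch}} For $n\ge3$, the cone of nonnegative
polynomials in $\RR[x]_4$ is not a spectrahedral shadow.
\item {\upshape\cite[Theorem 2, for one complex variable]{Faw}} Suppose that some
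real-valued polynomial $\sum_{0\le a,b\le k}c_{ab}z^a\bar z^b$ is nonnegative on
$\mathbb C$ and is not SOS in $\RR[\operatorname{Re}z,\operatorname{Im}z]$. Then the
closed convex hull of $\{(z^a\bar z^b)_{0\le a,b\le k}\mid z\in\mathbb C\}$ is not a
spectrahedral shadow.
\item {\upshape\cite{Gri1}} Let $2k<N$ and let $\rho\in(k,N-k)$ be real. There is a
linear functional on $\RR[X_1,\ldots,X_N]_{2k}$ that maps $1$ to $1$, is nonnegative
on squares, and vanishes on all multiples of degree at most $2k$ of the polynomials
$X_i^2-X_i$ and $\sum_iX_i-\rho$.
\end{enumerate}
\end{theorem}

\section{Universality of losses and exactness of relaxations}\label{sec:exact}

\subsection{A universality theorem}

Let $\cV$ be the span of all products of $2d$ elements of $\cH$, that is,
\[
\cV=\operatorname{span}\{x^\alpha\|x\|^{2j}\mid |\alpha|+j\le2d\}.
\]
It contains $\RR[x]_{2d}$ and all losses. We have
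$\cV=\RR\oplus\cV_0\oplus\RR\|x\|^{4d}$, where $\cV_0$ is spanned by the generators of
degree strictly between $0$ and $4d$. We call the coefficient of $\|x\|^{4d}$ the
\emph{leading coefficient}. Let $\varphi(v,r)$ be the component of $h_{v,r}^{2d}$ in
$\cV_0$.

\begin{lemma}\label{lem:cone}
The convex cone generated by $\{\varphi(v,r)\mid v\in\RR^n,\ r>0\}$ is all of $\cV_0$.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:cone}.
\end{proof}

To obtain losses we need equal weights. The passage to equal weights is in the spirit
of the averaging sets of Seymour and Zaslavsky \cite{SZ}.

\begin{theorem}[Universality of losses]\label{th:univ}
For all $n,d\ge1$ there is an integer $p=p(n,d)$ with the following property. For every
$F\in\cV$ with leading coefficient $1$, there is a loss $f$ with $p$ sensors such that
$f-pF$ is constant.
\end{theorem}

\begin{proof}
Let $S_k$ be the set of sums of $k$ values of $\varphi$ with $r>0$. A loss with $p$
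sensors has leading coefficient $p$, so it suffices to find $p$ with $S_p=\cV_0$.

The partial derivatives of $\varphi$, taken at all points, span $\cV_0$. Indeed, if a
linear functional $\Lambda$ annihilates them, then $\Lambda\circ\varphi$ is constant.
The constant is $0$ because $\varphi(v,r)\to0$ as $(v,r)\to0$, and so $\Lambda=0$ by
Lemma~\ref{lem:cone}. Hence, for $N=\dim\cV_0$, the sum of $N$ copies of $\varphi$ is
a submersion at some point, and $S_N$ contains a nonempty open set $O$.

By Lemma~\ref{lem:cone}, nonnegative rational combinations of values of $\varphi$ are
dense in $\cV_0$. So there are positive integers $K,N'$ and $g\in S_{N'}$ with
$-g/K\in O$. Put $p=KN+N'$. Then $S_p$ contains $\{Ko+g\mid o\in O\}$, which is a
neighborhood of $0$.

Finally, replacing every $(v,r)$ by $(tv,tr)$, with $t>0$, multiplies the homogeneous
part of degree $j$ by $t^{4d-j}$. These linear maps form a group that preserves $S_p$,
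and they send any given element of $\cV_0$ to $0$ as $t\to0$. Thus $S_p=\cV_0$.
\end{proof}

\subsection{The cases of exactness}

We need a nonnegative element of $\cV$ that is not SOS. The delicate case is $n=d=2$,
where $\cV$ does not contain all sextics. For $n=2$ put $z=x_1+\mathrm ix_2$. The
complexification of $\cH$ is spanned by $1,z,\bar z,z\bar z$, so $\cV$ consists of the
real-valued polynomials of degree at most $2d$ in each of $z$ and $\bar z$. The next
example follows Hilbert's method (see \cite{Ble}), with nine points chosen to respect
these degree bounds.

\begin{lemma}\label{lem:planar}
Let $c=z^3-7z\bar z+36$ and $G=1+(z\bar z-4)(36-z\bar z)(z+\bar z+3)$. For large
$A>0$, the sextic $P=A|c|^2+G$ is nonnegative and not SOS. It has degree at most $4$
in each of $z$ and $\bar z$.
\end{lemma}

\begin{proof}
The degree bounds are immediate. Let $\omega=e^{2\pi\mathrm i/3}$. If $c(z)=0$, then
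$z^3$ is real. So $z=\rho\omega^j$ with $\rho$ real, and
\[
\rho^3-7\rho^2+36=(\rho+2)(\rho-3)(\rho-6)=0.
\]
Thus $c$ has nine zeros. We have $G(3)=1216$, and $G=1$ at the other eight. Outside a
neighborhood of the zeros on which $G>0$, the ratio $|G|/|c|^2$ is bounded, since
$\deg G=5$ and $|c|^2\sim|z|^6$. So $P\ge0$ for large $A$.

For a real polynomial $q$ of degree at most $3$, put $S(\rho)=\sum_{j=0}^2q(\rho\omega^j)$.
Only the monomials $1,z\bar z,z^3,\bar z^3$ contribute, so $S$ is a combination of
$1,\rho^2,\rho^3$. On $\{-2,3,6\}$ we have $\rho^3=7\rho^2-36$, so there $S$ is an
affine function of $\rho^2$. This gives $32S(3)=27S(-2)+5S(6)$. Hence $q(3)$ is a
combination of the values of $q$ at the other eight zeros with coefficients in $[-1,1]$,
and $q(3)^2$ is at most $8$ times the sum of their squares. If $P$ were SOS, summing
over its squares would give $1216\le8\cdot8$.
\end{proof}

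\begin{theorem}[Exactness for all data]\label{th:exact}
\begin{enumerate}[\upshape(i)]
\item If $n=1$ or $d=1$, then $f^{\sos}=f^\star$ for every loss $f$.
\item Let $n,d\ge2$. Let $\cC\subseteq\RR[x]_{4d}$ be a convex cone of nonnegative
polynomials that is a spectrahedral shadow. Then some loss $f$ with $p(n,d)$ sensors
satisfies
\[
\sup\{\gamma\mid f-\gamma\in\cC\}<f^\star.
\]
In particular, $f^{\sos}<f^\star$ for some loss.
\end{enumerate}
\end{theorem}

\begin{proof}
[Proof of (i)] Nonnegative univariate polynomials are SOS. The case $d=1$ is contained
in Theorem~\ref{th:random} below, since $\kappa_1=1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\cP$ be the cone of nonnegative polynomials in $\cV$. We first show that $\cP$ is
not a spectrahedral shadow. For $n\ge3$, intersect it with $\RR[x]_4\subseteq\cV$ and
use Theorem~\ref{th:quoted}(i). For $n=2$, the section
$\{\Lambda\in\cP^*\mid\Lambda(1)=1\}$ of the dual cone is the closed convex hull of
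the point evaluations on $\cV$. It is not a shadow, by Lemma~\ref{lem:planar} and
Theorem~\ref{th:quoted}(ii) with $k=2d$.

The supremum in (ii) is never larger than $f^\star$. Suppose that it equals $f^\star$
for all losses with $p(n,d)$ sensors. Let $\cC'$ be the closure of
$(\cC\cap\cV)+\RR_{\ge0}$. This is a convex cone and a spectrahedral shadow, it lies in
$\cP$, and it contains $f-f^\star$ for all these losses. If $F\in\cP$ has a positive
leading coefficient, then Theorem~\ref{th:univ} gives such a loss and an $\alpha>0$
with
\[
F=\alpha(f-f^\star)+\min F\in\cC'.
\]
Every $F\in\cP$ is the limit of $F+\varepsilon\|x\|^{4d}$, so $\cC'=\cP$. This is a
contradiction.
\end{proof}

\begin{remark}[Scope of the obstruction]
Part (ii) places no bound on the size of the SDP. It applies, for example, to the cone
$\{F\in\RR[x]_{4d}\mid(1+\|x\|^2)^kF\text{ is SOS}\}$ for each fixed $k$. We claim no
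novelty for part (i), whose case $d=1$ is an SOS form of the hidden convexity used in
\cite{BSL}.
\end{remark}

\section{Approximate Jensen inequalities and a theorem of the alternative}
\label{sec:jensen}

\subsection{A randomized Jensen map}

We first replace the point $\Phi(L)$ by a probability measure. Rounding with random
signs in a diagonalizing basis comes from \cite{NRT,DTV}. Here we apply it to an
indefinite quadratic form and then reweight the outcomes.

\begin{theorem}[A factor independent of the dimension]\label{th:random}
For every $L\in\cB_{4d}$ there is a probability measure $\mu$, supported on at most
$2^{n+1}$ points of $\RR^n$, such that
\[
\int h^{2d}\ud\mu\le\kappa_d\,L(h^{2d})\qquad\text{for all }h\in\cH.
\]
Consequently, $f^\star\le\kappa_df^{\sos}$ for every loss $f$.
\end{theorem}

\begin{proof}
Put $w(x)=(1,x_1,\ldots,x_n,\|x\|^2)^T$, and let $Q$ be the symmetric matrix of the form
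$w_1^2+\cdots+w_n^2-w_0w_{n+1}$. The matrix $M=L(ww^T)$ is positive semidefinite, with
$M_{00}=1$ and $\operatorname{tr}(QM)=0$. Write $M=BB^T$ with $B$ square. After
multiplying $B$ on the right by an orthogonal matrix, $B^TQB$ is diagonal. Its trace
is zero.

Let $Z=B\epsilon$, where $\epsilon$ is uniform on $\{\pm1\}^{n+2}$. Then $Z^TQZ=0$ for
every $\epsilon$. So, if $Z_0\ne0$, then $Z=Z_0\,w(X)$ with $X=(Z_1,\ldots,Z_n)/Z_0$.
The signs $\pm\epsilon$ give the same $X$. Also $\EE Z_0^{2d}\ge(\EE Z_0^2)^d=1$. Let
$\mu$ be the law of $X$ after weighting each outcome by $Z_0^{2d}/\EE Z_0^{2d}$. For
$h=b^Tw$ we obtain
\[
\int h^{2d}\ud\mu\le\EE(b^TZ)^{2d}\le\kappa_d(b^TMb)^d
=\kappa_dL(h^2)^d\le\kappa_dL(h^{2d}).
\]
The second inequality is Khintchine's: expand the power and compare each moment of a
sign with that of a standard Gaussian. The last is Lemma~\ref{lem:basic}. Summing over
the sensors, some point $x$ in the support of $\mu$ has $f(x)\le\kappa_dL(f)$. Now use
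\eqref{eq:dual}.
\end{proof}

\subsection{A deterministic Jensen map in fixed dimension}

A system of inequalities needs one point that serves all losses. In fixed dimension such
a point exists, with a factor that grows only polynomially in $d$. Put
\[
\beta:=\frac{nd}{2d-1}=\frac n2+\frac n{4d-2},\qquad
C_{n,d}:=\Bigl(\frac{2e(n+4d-2)}{n}\Bigr)^{\beta}.
\]
For fixed $n$ we have $C_{n,d}=O(d^{n/2})$.

\begin{theorem}[The optimal order for Jensen maps]\label{th:map}
\begin{enumerate}[\upshape(i)]
\item For every $L\in\cB_{4d}$ there is a point $\Phi(L)\in\RR^n$ such that
$h(\Phi(L))^{2d}\le C_{n,d}L(h^{2d})$ for all $h\in\cH$. In particular,
\[
f(\Phi(L))\le C_{n,d}\,L(f)\qquad\text{for every loss }f.
\]
\item Let $L_0$ be integration against the uniform probability measure on the unit ball.
There is $c_n>0$ such that, for all $d\ge1$ and $u\in\RR^n$, the one-sensor loss
$f_u=h_{u,1+\|u\|}^{2d}$ satisfies $f_u(u)\ge c_nd^{n/2}L_0(f_u)$.
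\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
For a linear functional $\omega$ on $\cH$ with $\omega(1)=1$, put
\[
\operatorname{var}(\omega)=\omega(\|x\|^2)-\sum_i\omega(x_i)^2.
\]
This vanishes exactly when $\omega$ is a point evaluation. We have
$\operatorname{var}(L)\ge0$, and if equality holds then Lemma~\ref{lem:basic} finishes
the proof. Translations and dilations preserve $\cH$, so we may assume that $L(x_i)=0$
for all $i$ and $L(\|x\|^2)=1$. Put $\varepsilon=1/C_{n,d}<1$, and suppose that no
point has the required property. Define
\[
\Psi(a,u):=L\bigl((1-a\|x-u\|^2)^{2d}\bigr),\qquad a\in\RR,\ u\in\RR^n.
\]
By Lemma~\ref{lem:basic}, $\Psi$ is convex in $a$, and
\begin{equation}\label{eq:lower}
\Psi(a,u)\ge\bigl(1-a(1+\|u\|^2)\bigr)^{2d}.
\end{equation}

\emph{Step 1. For every $u$ there is $a$ with $\Psi(a,u)<\varepsilon$.}
Let $W$ be the set of linear functionals $\omega$ on $\cH$ with $\omega(1)=1$ and
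$\varepsilon\,\omega(h)^{2d}\le L(h^{2d})$ for all $h\in\cH$. It is convex, contains the
restriction of $L$, and contains no point evaluation. By connectedness,
$\operatorname{var}>0$ on $W$. Hence
$\omega(\|x-u\|^2)\ge\operatorname{var}(\omega)>0$ for all $\omega\in W$.

Suppose that $\Psi(a,u)\ge\varepsilon$ for all $a$. Then the functional
$\alpha+\alpha'\|x-u\|^2\mapsto\alpha$ is dominated, on its two-dimensional domain, by
the seminorm $(L(h^{2d})/\varepsilon)^{1/(2d)}$. By the Hahn--Banach theorem it extends
to an element of $W$ that vanishes at $\|x-u\|^2$, which is impossible.

Thus $\{a\mid\Psi(a,u)<\varepsilon\}$ is a nonempty open interval. Let $T(u)$ be its
left endpoint. From $\Psi(0,u)=1$ and \eqref{eq:lower},
\[
0<T(u)<\frac2{1+\|u\|^2},\qquad\Psi(T(u),u)=\varepsilon.
\]
By convexity, $\Psi(T(u)-\delta,u)>\varepsilon>\Psi(T(u)+\delta,u)$ for small
$\delta>0$. Both inequalities persist when the second argument is perturbed, so $T$ is
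continuous.

\emph{Step 2. A maximum principle.}
Fix $\gamma>\beta$, and consider $a^\gamma\Psi(a,u)$ on the closed set
$\{(a,u)\mid0\le a\le T(u)\}$. There $\varepsilon\le\Psi\le1$, and $T(u)\to0$ as
$\|u\|\to\infty$. So the function attains a positive maximum. We claim that it does so
where $a=T(u)$.

Otherwise the maximum is at an interior point, where $a\,\partial_a\Psi=-\gamma\Psi$ and
$\Delta_u\Psi\le0$. At this point put $k=2d$, $g=1-a\|x-u\|^2$ and $m_j=L(g^j)$. Since
\[
a\,\partial_ag=g-1,\qquad\|\nabla_ug\|^2=4a(1-g),\qquad\Delta_ug=-2an,
\]
we have
\begin{align*}
a\,\partial_a\Psi&=k(m_k-m_{k-1}),\\
\Delta_u\Psi&=4ak(k-1)(m_{k-2}-m_{k-1})-2ank\,m_{k-1}.
\end{align*}
Therefore
\[
m_{k-1}=\Bigl(1+\frac\gamma k\Bigr)m_k>0,\qquad
m_{k-2}\le\Bigl(1+\frac n{2(k-1)}\Bigr)m_{k-1}.
\]
Together with $m_{k-1}^2\le m_km_{k-2}$ from Lemma~\ref{lem:basic}, this gives
$\gamma\le kn/(2k-2)=\beta$, a contradiction. The claim follows, and so the maximum is
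at most $2^\gamma\varepsilon$.

\emph{Step 3. Evaluation at $u=0$.}
We have $a^\gamma(1-a)^{2d}\le2^\gamma\varepsilon$ for all $a\in(0,1)$. For $a\le T(0)$
this follows from Step 2 and \eqref{eq:lower}. For $a>T(0)$, \eqref{eq:lower} gives
$(1-a)^{2d}\le(1-T(0))^{2d}\le\varepsilon$. Let $\gamma\downarrow\beta$, and take
$a=\beta/(\beta+2d)=n/(n+4d-2)$. Then $(1-a)^{2d}>e^{-\beta}$, so
\[
\varepsilon>\Bigl(\frac a{2e}\Bigr)^\beta=\frac1{C_{n,d}},
\]
which contradicts the choice of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $R=1+\|u\|$. On the unit ball $\|x-u\|\le R$, and so
\[
\frac{f_u(x)}{f_u(u)}=\Bigl(1-\frac{\|x-u\|^2}{R^2}\Bigr)^{2d}
\le\exp\Bigl(-\frac{2d\|x-u\|^2}{R^2}\Bigr).
\]
If $\|u\|\le3$, the integral of the right side over $\RR^n$ is at most $(8\pi/d)^{n/2}$.
If $\|u\|>3$, then $\|x-u\|\ge R/2$ on the ball, and the right side is at most
$e^{-d/2}$. In both cases $L_0(f_u)/f_u(u)\le d^{-n/2}/c_n$ for a constant $c_n>0$.
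\end{proof}

\begin{remark}[Consequence for the SOS bound]
By \eqref{eq:dual}, every loss satisfies
\[
f^{\sos}\le f^\star\le\min\{\kappa_d,C_{n,d}\}\,f^{\sos}.
\]
The least $\ell_{2d}$-norm of the residuals is $(f^\star)^{1/(2d)}$. For fixed $n$ it is
therefore determined within the factor $C_{n,d}^{1/(2d)}=1+O(\log d/d)$, for any number
of sensors. We do not give an efficient algorithm for $\Phi$. For a different use of
maximizers in the analysis of SOS relaxations, on the sphere, see \cite{JWX}.
\end{remark}

\subsection{Systems with universal quantifiers}

The separation argument of \cite[Theorem 5.1]{GGL} now applies to arbitrary losses, at
the price of a factor.

\begin{corollary}[Approximate theorem of the alternative]\label{cor:alt}
Let $\Y$ be a nonempty compact subset of a Euclidean space, and let $t:\Y\to\RR$ be
continuous. For $y\in\Y$, let $f(\cdot,y)$ be a loss of degree $4d$ whose coefficients
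depend continuously on $y$. With $C=C_{n,d}$, at least one of the following holds:
\begin{enumerate}[\upshape(i)]
\item some $x\in\RR^n$ satisfies $f(x,y)<C\,t(y)$ for all $y\in\Y$;
\item $\int_\Y(f(x,y)-t(y))\ud\mu(y)\in\Sigma_{4d}$ for some probability measure $\mu$
on $\Y$.
\end{enumerate}
For $0<C<c_nd^{n/2}$ the statement is false, even for finite $\Y$.
\end{corollary}

\begin{proof}
The functions $y\mapsto L(f(\cdot,y))-t(y)$, for $L\in\cB_{4d}$, form a convex set of
continuous functions on $\Y$. If one of them is strictly negative, then $\Phi(L)$
satisfies (i). Otherwise, separate this set from the open cone of strictly negative
functions. We get a probability measure $\mu$ against which each of them has a
nonnegative integral. Every $L\in\cB_{4d}$ is then nonnegative on the polynomial in
(ii), which is therefore SOS.

Now let $0<C<c_nd^{n/2}$, choose $\theta>1$ with $\theta C<c_nd^{n/2}$, and put
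$t(u)=\theta L_0(f_u)>0$. The compact set $\{x\mid f_u(x)\le Ct(u)\}$ does not contain
$u$. So these sets have empty intersection, and this is already true when $u$ ranges
over some finite set $\Y$. For this family (i) fails. Statement (ii) fails as well,
because $L_0(f_u-t(u))<0$ for each $u$.
\end{proof}

\section{Instances with a relaxation gap}\label{sec:gap}

\subsection{Optimality of the constant $\kappa_d$}

We use linear forms whose $2d$-th powers have the value $1$ under a functional, while
their average at every point of a sphere is at least nearly the Gaussian moment.

\begin{lemma}\label{lem:hard}
Let $d\ge2$ and $0<\eta<1/2$. There is a positive integer $\Delta$ such that, for every
even $D\ge4d$ and all sufficiently large $n$, there are $q=(1+\Delta)n$ vectors
$b_1,\ldots,b_q\in\RR^n$ and $L\in\cB_D$ with the following properties:
\begin{enumerate}[\upshape(a)]
\item $L(\phi)=0$ whenever $\phi\in\RR[x]_D$ vanishes on $\{\pm1\}^n$;
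\item $L((b_j^Tx)^{2d})=1$ for all $j$;
\item $\sum_j(b_j^Ty)^{2d}\ge(\kappa_d-4\eta)q$ for all $y\in\RR^n$ with $\|y\|^2=n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:hard}.
\end{proof}

\begin{theorem}[The constant $\kappa_d$ is best possible]\label{th:gap}
Fix $d\ge2$, $\varepsilon\in(0,1)$ and an even $D\ge4d$. For all sufficiently large $n$,
there are a loss $f$ on $\RR^n$ with $O(n)$ sensors and a functional $L\in\cB_D$, which
vanishes on the multiples of $\|x\|^2-n$ in $\RR[x]_D$, such that
\[
f^\star\ge(\kappa_d-\varepsilon)L(f)>0.
\]
Hence the supremum of $f^\star/f^{\sos}$, over all $n$ and all losses with $f^\star>0$,
equals $\kappa_d$.
\end{theorem}

\begin{proof}
Take $b_j$ and $L$ from Lemma~\ref{lem:hard}. Place sensors at $\pm b_j/2$, both with
range $(n+\|b_j\|^2/4)^{1/2}$. With $\sigma=\|x\|^2-n$, the loss is
\[
f=\sum_{j=1}^q\Bigl((\sigma-b_j^Tx)^{2d}+(\sigma+b_j^Tx)^{2d}\Bigr).
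\]
By (a), $L$ vanishes on the multiples of $\sigma$. So $L(f)=2q$ by (b). The odd terms in
the binomial expansions cancel, and (c) gives
\[
f(x)\ge2q\Bigl(\sigma^{2d}+(\kappa_d-4\eta)\bigl(\|x\|^2/n\bigr)^d\Bigr).
\]
If $\|x\|^2\ge(1-\eta)n$, this is at least $2q(\kappa_d-4\eta)(1-\eta)^d$. Otherwise
$\sigma^{2d}\ge(\eta n)^{2d}\ge\kappa_d$ for large $n$. A small $\eta$ gives the first
assertion. The second follows from \eqref{eq:dual} and Theorem~\ref{th:random}.
\end{proof}

\begin{remark}[Comparison to the literature]
The gap instances of \cite{DTV} concern a relaxation in the second moments only. In
Theorem~\ref{th:gap} the degree $D$ is arbitrary, so the gap also persists under any
fixed multiplier $(1+\|x\|^2)^k$. The functional in Lemma~\ref{lem:hard} is the parity
construction of Grigoriev \cite{Gri2} and Schoenebeck \cite{Scho}, applied to
constraints from a linear code as in \cite{Tul}. We use a bent function to turn each
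such constraint into an equation $(b^Tx)^2=1$. Functionals that satisfy equations of
this form for Gaussian vectors $b$ were constructed in \cite{GJJPR} by a much deeper
argument. Sparse vectors allow a short direct proof.
\end{remark}

\subsection{Failure with $n+1$ sensors}

Condition \eqref{eq:dim} always holds for $p\le n$. One more sensor can be enough to
lose exactness.

\begin{example}\label{ex:simplex}
Let $d\ge2$, $n\ge4d$ and $N=n+1$. Identify $\RR^n$ with
$\{x\in\RR^N\mid\sum_ix_i=0\}$, and let $\mathbf 1$ be the all-ones vector. Take the
regular simplex $v_i=\frac12(e_i-\mathbf 1/N)$ with equal ranges $r_i^2=N+\frac14$. The
residuals are
\[
h_i(x)=\|x\|^2-x_i-N-\frac1{4N}.
\]
We claim that $f^{\sos}\le N<f^\star$. For $\xi\in\RR^N$ put
$x(\xi)=\frac1N(\sum_j\xi_j)\mathbf 1-\xi$. Expanding gives
\begin{equation}\label{eq:simplex}
h_i(x(\xi))=\xi_i+\theta(\xi),\qquad
\theta(\xi)=\sum_j(\xi_j^2-1)-\frac1N\Bigl(\sum_j\xi_j+\frac12\Bigr)^2.
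\end{equation}

Given $x$, let $\xi_i=h_i(x)$. Then $x(\xi)=x$, so $\theta(\xi)=0$ and $\|\xi\|^2\ge N$.
Hence $f(x)=\sum_i\xi_i^{2d}\ge N$. Equality would need $\xi\in\{\pm1\}^N$ and
$\sum_j\xi_j=-\frac12$, which is impossible. So $f^\star>N$.

Next apply Theorem~\ref{th:quoted}(iii) with $k=2d$, $\rho=N/2+1/4$ and $\xi_i=1-2X_i$.
The resulting functional vanishes on the multiples of $\xi_i^2-1$ and of
$\sum_j\xi_j+\frac12$ up to degree $4d$. Its push-forward under $\xi\mapsto x(\xi)$ is
some $L\in\cB_{4d}$, and $L(f)=N$ by \eqref{eq:simplex}.
\end{example}

\section{Conclusions}\label{sec:conc}

The dimension condition of \cite{GGL} can be dropped from the exactness theorem
precisely when $n=1$ or $d=1$. In the other cases no semidefinite representable cone of
nonnegative polynomials is exact for all data, but the Jensen inequality survives up to
a factor. For optimal values the best dimension-free factor is $(2d-1)!!$. For Jensen
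maps and for the theorem of the alternative, the best factor in fixed dimension has
order $d^{n/2}$.

Two questions remain open. The lower bound of order $d^{n/2}$ concerns a point that
serves all losses at once, and we do not know whether the worst ratio
$f^\star/f^{\sos}$ for a single loss is bounded in $d$ when $n$ is fixed. Also, our
proof gives no explicit value of $p(n,d)$, and we do not know the least number of
sensors for which exactness fails in dimensions two and three.

\appendix

\section{Proof of Lemma \ref{lem:cone}}\label{app:cone}

A proper convex cone in $\cV_0$ lies in a closed half-space. So it suffices to show that
a linear functional $\Lambda$ on $\cV_0$ with $\Lambda(\varphi(v,r))\ge0$ for all $v$
and all $r>0$ is zero.

Fix $\tau,t>0$. Let $v$ be a centered Gaussian vector with covariance $\frac\tau2I$, and
put $r^2=\|v\|^2+\tau t$. With $s=\|x\|^2$, we have
\[
h_{v,r}=s-2v^Tx-\tau t,\qquad\EE(2v^Tx)^{2j}=\frac{(2j)!}{j!}(\tau s)^j,
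\]
and the odd moments vanish. The multinomial theorem gives
\[
\EE\,h_{v,r}^{2d}=(2d)!\sum_{k+l=2d}\tau^ls^kP_{k,l}(t),\qquad
P_{k,l}(t):=\sum_{j=0}^{\min(k,l)}\frac{(-t)^{l-j}}{j!\,(k-j)!\,(l-j)!}.
\]
Therefore, for all $\tau,t>0$,
\begin{equation}\label{eq:average}
0\le\EE\,\Lambda(\varphi(v,r))
=(2d)!\sum_{k=1}^{2d-1}\tau^{2d-k}P_{k,2d-k}(t)\,\Lambda(s^k).
\end{equation}

For $k,l\ge1$, the nonzero polynomial $P_{k,l}$ takes both signs on $(0,\infty)$. This is
Laguerre orthogonality: with $a=\min(k,l)$ and $b=\max(k,l)$,
\[
\int_0^\infty t^{b-l}P_{k,l}(t)e^{-t}\ud t
=(-1)^l\sum_{j=0}^{a}\frac{(-1)^j}{j!\,(a-j)!}=0.
\]
Suppose that $\Lambda(s^k)\ne0$ for some $1\le k\le2d-1$, and take the least such $k$.
Choose $t$ with $P_{k,2d-k}(t)\Lambda(s^k)<0$. Then \eqref{eq:average} fails for large
$\tau$. Hence all $\Lambda(s^k)$ vanish, and so does the expectation in
\eqref{eq:average}. Its integrand is continuous and nonnegative, so
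$\Lambda(\varphi(v,r))=0$ whenever $r>\|v\|$.

Extend $\Lambda$ to $\cV$ by $\Lambda(1)=\Lambda(\|x\|^{4d})=0$. The positive multiples
of the $h_{v,r}$ with $r>\|v\|$ form a nonempty open subset of $\cH$. The polynomial
$h\mapsto\Lambda(h^{2d})$ vanishes on this set, and hence on $\cH$. By polarization,
$\Lambda$ vanishes on all products of $2d$ elements of $\cH$. Thus $\Lambda=0$.\qed

\section{Proof of Lemma \ref{lem:hard}}\label{app:hard}

\noindent\textbf{Parameters.}
Let $G$ be a standard Gaussian variable, so that $\EE G^{2d}=\kappa_d$. Choose $T$ such
that $\psi(t)=\min\{t^{2d},T\}$ has $\EE\psi(G)\ge\kappa_d-\eta$, and let $\lambda$ be a
Lipschitz constant of $\psi$. Then choose an integer $\Delta$, and after it $K=2^k$ with
$k\ge2$ even, such that
\[
\frac{4\lambda}{\sqrt\Delta}\le\frac\eta2,\qquad
\frac{\kappa_d}{1+\Delta}\le\eta,\qquad
\frac{2T\kappa_d(1+\Delta)}{\sqrt K}\le\eta.
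\]
Functionals can be restricted to lower degree, so we may assume $D\ge K$. Put
$M=\Delta n$. For $1\le j\le M$ and $a\in\FF_2^k$, choose an index
$i(j,a)\in\{1,\ldots,n\}$ and a sign $s_{j,a}$, all uniformly and independently. Define
\[
b_j=K^{-1/2}\sum_{a\in\FF_2^k}s_{j,a}\,e_{i(j,a)}\quad(1\le j\le M),\qquad
b_{M+i}=e_i\quad(1\le i\le n).
\]

\medskip\noindent\textbf{Property (c) holds with probability at least $1/2$.}
We have $\EE\|b_1\|^2=1$ and $\psi(0)=0$. Let $\epsilon_j$ be further independent signs.
The symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT},
each of which costs a factor $2$, give
\[
\EE\sup_{\|y\|^2=n}\Bigl|\frac1M\sum_{j\le M}\psi(b_j^Ty)-\EE\psi(b_1^Ty)\Bigr|
\le4\lambda\sqrt n\;\EE\Bigl\|\frac1M\sum_{j\le M}\epsilon_jb_j\Bigr\|
\le\frac{4\lambda}{\sqrt\Delta}.
\]
So the supremum is at most $\eta$ with probability at least $1/2$. Assume this, and let
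$\|y\|^2=n$.

If $\sum_iy_i^{2d}\ge\kappa_dq$, then the coordinate vectors alone give (c). Otherwise,
the independent and identically distributed variables $s_{1,a}y_{i(1,a)}$ have mean $0$,
variance $1$ and $2d$-th moment at most $\kappa_d(1+\Delta)$. As $2d\ge3$, their third
absolute moment is also at most $\kappa_d(1+\Delta)$. By the Berry--Esseen theorem, the
distribution functions of $b_1^Ty$ and $G$ differ by at most $\kappa_d(1+\Delta)/\sqrt K$.
Since $\psi$ has total variation $2T$, we get $\EE\psi(b_1^Ty)\ge\kappa_d-2\eta$. Hence
\[
\sum_{j\le M}(b_j^Ty)^{2d}\ge(\kappa_d-3\eta)M\ge(\kappa_d-4\eta)q.
\]

\medskip\noindent\textbf{Expansion.}
With probability $1-O(1/n)$, the following holds.
\begin{enumerate}
\item[(E)] For any $s\le D$ distinct values of $j$, the $sK$ indices $i(j,a)$ take at
least $sK-s$ distinct values.
\end{enumerate}
Indeed, a failure needs $s+1$ of these indices to repeat earlier ones. Its probability
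is at most
\[
\sum_{s=1}^DM^s\binom{sK}{s+1}\Bigl(\frac{sK}n\Bigr)^{s+1}=O(1/n).
\]
For large $n$, fix an outcome that satisfies both (c) and (E).

\medskip\noindent\textbf{The functional.}
We work in the algebra of functions on $\{\pm1\}^n$, with the basis of multilinear
monomials $x^S$. Any functional on this algebra satisfies (a). Put
\[
\chi(a)=(-1)^{a_1a_2+a_3a_4+\cdots+a_{k-1}a_k},\qquad
z_{j,a}=\chi(a)\,s_{j,a}\,x_{i(j,a)},
\]
so that $b_j^Tx=K^{-1/2}\sum_a\chi(a)z_{j,a}$ for $j\le M$. Let $\mathcal A$ be the
family of sets $A\subseteq\FF_2^k$ of even size with $\sum_{a\in A}a=0$. It is a group
under symmetric difference, and its nonempty members have at least four elements. For
$\Gamma=(A_1,\ldots,A_M)\in\mathcal A^M$, let $|\Gamma|$ be the number of nonempty
$A_j$, and put
\[
z^\Gamma=\prod_j\prod_{a\in A_j}z_{j,a}.
\]
This is a signed monomial, and $z^\Gamma z^{\Gamma'}=z^{\Gamma+\Gamma'}$. If
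$|\Gamma|=s\le D$, then the product has at least $4s$ factors. By (E), at most $2s$ of
them share their index with another factor. Hence
\begin{equation}\label{eq:expand}
\deg z^\Gamma\ge2|\Gamma|\qquad\text{whenever }|\Gamma|\le D.
\end{equation}

Call a signed monomial \emph{derived} if it has degree at most $D$ and equals $z^\Gamma$
for some $\Gamma$ with $|\Gamma|\le D/2$. The monomial $1$ is derived. By
\eqref{eq:expand}, $-1$ is not derived, and
\begin{enumerate}
\item[($*$)] a product of two derived monomials is derived if its degree is at most $D$.
\end{enumerate}
In particular, $x^S$ and $-x^S$ are never both derived. Define $L(x^S)=1$ if $x^S$ is
derived, $L(x^S)=-1$ if $-x^S$ is derived, and $L(x^S)=0$ otherwise.

For sets of size at most $D/2$, write $S\sim S'$ if $L(x^Sx^{S'})\ne0$. By ($*$), this is
an equivalence relation, and in the class of $S_0$ we have
\[
L(x^Sx^{S'})=L(x^Sx^{S_0})\,L(x^{S'}x^{S_0}).
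\]
So the moment matrix is block diagonal, with positive semidefinite blocks of rank one.
Thus $L\in\cB_D$.

\medskip\noindent\textbf{Property (b).}
This is clear for $j>M$. Fix $j\le M$, and write $z^A=\prod_{a\in A}z_{j,a}$. Every
product $m$ of variables $z_{j,a}$ has degree at most $K\le D$, and $z^A$ is derived for
$A\in\mathcal A$. So ($*$) gives $L(mz^A)=L(m)$. Averaging over $A$, every polynomial
$\phi$ in the $z_{j,a}$ satisfies
\[
L(\phi)=L(\phi\pi),\qquad\pi:=\frac1{|\mathcal A|}\sum_{A\in\mathcal A}z^A.
\]
The function $\pi$ vanishes unless $z^A=1$ for all $A\in\mathcal A$. The group
$\mathcal A$ is the annihilator of the affine functions on $\FF_2^k$. Hence, where
$\pi\ne0$, there are $t_0\in\FF_2$ and $t\in\FF_2^k$ with $z_{j,a}=(-1)^{t_0+t^Ta}$ for
all $a$. The sum $\sum_a\chi(a)(-1)^{t^Ta}$ factors into $k/2$ sums, each equal to
$\pm2$. So $b_j^Tx=\pm1$ where $\pi\ne0$. For $\phi=(b_j^Tx)^{2d}-1$ we get $\phi\pi=0$,
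and therefore $L(\phi)=0$.\qed

\begin{thebibliography}{99}

\bibitem{BSL} A. Beck, P. Stoica, and J. Li. Exact and approximate solutions of source
localization problems. \emph{IEEE Trans. Signal Process.}, 56:1770--1778, 2008.

\bibitem{Ble} G. Blekherman. Nonnegative polynomials and sums of squares.
\emph{J. Amer. Math. Soc.}, 25:617--635, 2012.

\bibitem{BPT} G. Blekherman, P. A. Parrilo, and R. R. Thomas, editors.
\emph{Semidefinite Optimization and Convex Algebraic Geometry}. SIAM, 2013.

\bibitem{DTV} A. Deshpande, M. Tulsiani, and N. K. Vishnoi. Algorithms and hardness for
subspace approximation. In \emph{Proc. SODA}, 2011. arXiv:0912.1403.

\bibitem{Faw} H. Fawzi. The set of separable states has no finite semidefinite
representation except in dimension $3\times2$. \emph{Comm. Math. Phys.}, 386, 2021.
Numbering as in arXiv:1905.02575.

\bibitem{GJJPR} M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran.
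Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes.
In \emph{Proc. FOCS}, 2020. arXiv:2009.01874.

\bibitem{Gri1} D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack.
\emph{Comput. Complexity}, 10:139--154, 2001.

\bibitem{Gri2} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus
proofs for the parity. \emph{Theoret. Comput. Sci.}, 259:613--622, 2001.

\bibitem{GGL} F. Guo, Y. Guo, and G. Li. Theorems of the alternative and nonnegativity
certificates for systems of Jensen-type polynomials with universal quantifiers.
arXiv:2611.23656, 2026.

\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some
optimal geometric inapproximability results. \emph{ACM Trans. Algorithms}, 12, 2016.

\bibitem{JWX} F. G. Jeronimo, P. Wu, and H. Xu. An argmax principle for sum-of-squares
relaxations on the sphere. arXiv:2608.02594, 2026.

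\bibitem{LLAO} M. Larsson, V. Larsson, K. \AA str\"om, and M. Oskarsson. Single-source
localization as an eigenvalue problem. arXiv:2502.18135, 2025.

\bibitem{Las} J. B. Lasserre. Convexity in semialgebraic geometry and polynomial
optimization. \emph{SIAM J. Optim.}, 19:1995--2014, 2009.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{NRT} A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form
over intersection of ellipsoids with common center. \emph{Math. Program.},
86:463--473, 1999.

\bibitem{Sch} C. Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.},
2:26--44, 2018.

\bibitem{Scho} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs.
In \emph{Proc. FOCS}, 2008.

\bibitem{SZ} P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean
values and spherical designs. \emph{Adv. Math.}, 52:213--240, 1984.

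\bibitem{Tul} M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy.
In \emph{Proc. STOC}, 2009.

\end{thebibliography}

\end{document}
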